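\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[cm]{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J_A}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\curl}{\operatorname{curl}}

\begin{document}

\title{A duality gap in limit analysis of strain-gradient plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study limit analysis of dissipative strain-gradient plasticity in the formulation of Sysala, Haslinger, Reddy and Repin, which uses $L^2$ pressures and $H^2$ velocities. They left open whether the static limit load $\lambda^*$ equals the kinematic one $\zeta^*$. We show that in general it does not. There is a smooth three-dimensional body, loaded by its own weight, with $\zeta^*>1.3\,\lambda^*$. Its clamped and micro-hard boundary parts are smooth patches that touch at one point. For planar Lipschitz bodies with an entirely micro-hard boundary, no uniform bound $\zeta^*\le C\lambda^*$ holds. On the other hand, $\lambda^*=\zeta^*$ for all $L^2$ loads if the body and both patches are smooth and either the body is planar or the micro-hard patch lies in the clamped one. The three-dimensional example also disproves the quotient-space duality criterion stated in the arXiv version of their paper.
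\end{abstract}

\section{Introduction}

The subject of this paper is the relation between the static and kinematic limit loads
\begin{equation}
\lambda^*:=\sup_{\sigma\in P}\ \inf_{\substack{v\in Y\\ L(v)=1}}a(\sigma,v)\ \le\ \inf_{\substack{v\in Y\\ L(v)=1}}\ \sup_{\sigma\in P}\,a(\sigma,v)=:\zeta^*
\label{problem}
\end{equation}
of a body $\Omega\subset\R^d$ whose dissipation depends on the strain rate and on its gradient. Here $P$ is the set of admissible generalized stresses, $a$ is the internal power and $L$ is the load. The velocities in $Y$ vanish on the clamped part $\Gamma_0$ of the boundary, and their strain rates vanish on the micro-hard part $\Gamma_H$. Static and kinematic bounds can be made to meet only if \eqref{problem} is an equality.

For classical von Mises plasticity the equality is well known \cite{Ch,T,HRS}. Gaps are known for no-tension materials, where they depend on the function spaces \cite{LSZ}. Limit analysis of gradient models has been considered in \cite{FW,Po} and treated numerically in \cite{BH}. For the model used here, Reddy and Sysala \cite{RS} proved duality in the elastic threshold problem, in which $P$ is bounded.

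In the limit load problem, $P$ is unbounded because the pressure is unconstrained. This problem was formulated by Sysala, Haslinger, Reddy and Repin \cite[Section 7.3]{S}. They observed that an inf-sup condition for the pressure would give $\lambda^*=\zeta^*$, and left the matter open. We know of no later answer. All references to \cite{S} are to its arXiv version of September 2020, and we keep its function spaces throughout.

We construct two examples with $\lambda^*<\zeta^*$. Both use the fact that a micro-hard boundary can bend but cannot stretch. This constraint can force dissipation to concentrate near a line or near many points. An $L^2$ pressure does no work on these concentrations in the limit, so $\lambda^*$ is bounded by the cost of a compressible flow, while $\zeta^*$ requires an incompressible one. We also prove equality for smooth geometries when $d=2$ or $\Gamma_H\subset\Gamma_0$. The examples show that the inclusion cannot be dropped for $d=3$, and that a Lipschitz boundary is not enough for $d=2$.

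Several ingredients come from elsewhere. The infinitesimal bendings of the hyperbolic paraboloid are classical. Holomorphic fields with a boundary singularity are the known obstruction to $L^1$ trace estimates for the planar strain deviator, see \cite{BDG}. The positive result uses functions of bounded Hessian \cite{De} and de Rham's smoothing by averages of diffeomorphisms \cite{dR}.

Section \ref{sec_results} states the results and compares them with the inf-sup conditions of \cite{S}. Sections \ref{sec_3d} and \ref{sec_2d} contain the two examples, and Section \ref{sec_nogap} proves the positive result.

\section{The primal and dual problems and the main results}
\label{sec_results}

The standing assumptions are:
\begin{itemize}
\item[(S1)] $\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain with outer normal $\nu$, and the yield stress $\gamma$ and the length $\ell$ are positive constants;
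\item[(S2)] $\Gamma_0\ne\emptyset$ and $\Gamma_H$ are relatively open subsets of $\partial\Omega$;
\item[(S3)] $L(v)=\int_\Omega F\cdot v\,dx+\int_{\partial\Omega\setminus\Gamma_0}f\cdot v\,ds$, where $F$ and $f$ are square integrable, and $L\neq0$ on
$$Y:=\{v\in H^2(\Omega;\R^d)\ |\ v=0\text{ on }\Gamma_0,\ \ \eps(v)=0\text{ on }\Gamma_H\}.$$
\end{itemize}
Here $\eps(v)=\sym\nabla v$, and $E^D=E-d^{-1}(\tr E)I$ denotes the deviator. Let $X$ be the $L^2$ space of triples $\sigma=(p,\varpi,\Pi)$. The pressure $p$ is a scalar, and the microstresses $\varpi$ and $\Pi$ are tensors of orders two and three, symmetric and trace-free in their first two indices. Set
\begin{gather*}
a(\sigma,v):=\int_\Omega[\,p\dv v+\varpi:\eps(v)+\Pi\circ\nabla\eps(v)\,]\,dx,\\
P:=\{\sigma\in X\ |\ |\varpi|^2+\ell^{-2}|\Pi|^2\le\gamma^2\text{ a.e. in }\Omega\},
\end{gather*}
where $\circ$ is the full contraction. Maximizing $a(\sigma,v)$ over $\sigma\in P$ with $p=0$ gives the seminorm
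$$\J(v):=\gamma\int_\Omega\sqrt{|\eps^D(v)|^2+\ell^2|\nabla\eps^D(v)|^2}\,dx .$$
The two sides of \eqref{problem} are therefore
\begin{align*}
\lambda^*&=\sup\{\lambda\ge0\ |\ \exists\sigma\in P:\ a(\sigma,v)=\lambda L(v)\ \ \forall v\in Y\},\\
\zeta^*&=\inf\{\J(v)\ |\ v\in Y,\ \dv v=0,\ L(v)=1\}.
\end{align*}

\subsection{Statement of the results}

For the first example, fix a bounded $C^\infty$ domain $\Omega\subset\R^3$ that coincides with $\{x_3>x_1x_2\}$ in the cube $(-3,3)^3$ and has its centroid on the $x_3$-axis. One can intersect $\{x_3>x_1x_2\}$ with a large ball and round the edge, keeping the symmetry $(x_1,x_2)\mapsto(-x_1,-x_2)$. For $\omega\subset\R^2$, put $\mathcal G(\omega):=\{(x_1,x_2,x_1x_2)\ |\ (x_1,x_2)\in\omega\}$. For small $h>0$ and $\rho:=h^2$, let
\begin{equation}
\begin{gathered}
\Gamma_0=\mathcal G\big(\{x_1^2+(x_2+\rho)^2<\rho^2\}\big),\qquad F=e_3,\qquad f=0,\\
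\mathcal G\big((-h,h)\times(0,1)\big)\subset\Gamma_H\subset\mathcal G\big((-h-h^2,h+h^2)\times(0,2)\big).
\end{gathered}
\label{data}
\end{equation}
Thus a small clamped disc touches the end of a micro-hard strip. The strip may be chosen with a $C^\infty$ boundary.

\begin{theorem}\label{thm_3d}
For the data \eqref{data} and any $\gamma,\ell>0$,
$$\limsup_{h\to0}\frac{|\Omega|\,\lambda^*}{2\gamma\ell h}\le m_0:=\pi\sqrt{\frac23}\approx2.565,\qquad
\liminf_{h\to0}\frac{|\Omega|\,\zeta^*}{2\gamma\ell h}\ge m_1:=\sqrt3+\frac{3\pi}{4\sqrt2}\approx3.398 .$$
In particular, $\zeta^*>1.3\,\lambda^*$ for all sufficiently small $h$.
\end{theorem}

For planar Lipschitz domains the gap can be arbitrarily large.

\begin{theorem}\label{thm_2d}
Let $\gamma,\ell>0$. There are constants $c_0,C_0>0$ with the following property. For every sufficiently small $\delta>0$ there are a bounded Lipschitz domain $\Omega\subset\R^2$, a straight side $\Gamma_0$ and a bounded traction $f$ such that, with $\Gamma_H=\partial\Omega$ and $F=0$,
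$$\lambda^*\le C_0,\qquad \zeta^*\ge c_0\log(1/\delta).$$
\end{theorem}

We call a subset of a $C^\infty$ boundary \emph{regular} if it is the relative interior of a compact $(d-1)$-dimensional $C^\infty$ submanifold with boundary. The empty set and $\partial\Omega$ are included.

\begin{theorem}\label{thm_nogap}
Let (S1)--(S3) hold, let $\partial\Omega$ be of class $C^\infty$, and let $\Gamma_0$ and $\Gamma_H$ be regular. If $d=2$, or if $d=3$ and $\Gamma_H\subset\Gamma_0$, then $\lambda^*=\zeta^*$.
\end{theorem}

\subsection{Relation to the inf-sup conditions}

The condition proposed in \cite[Section 7.3]{S} is the positivity of
\begin{equation}
\inf_{p\ne0}\ \sup_{\substack{v\in Y\\ v\neq0}}\frac{\int_\Omega p\dv v\,dx}{\|p\|_{L^2}\|v\|_{H^2}}
\label{infsup}
\end{equation}
on a factor space of $L^2(\Omega)$. It never holds. Only constant pressures can annihilate $\dv Y$, and $\dv\colon Y\to L^2(\Omega)$ is compact, so the supremum tends to zero along every orthonormal sequence of pressures. Theorem \ref{thm_nogap} thus needs a different argument.

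Theorem 4.1 of \cite{S} asserts that $\lambda^*=\zeta^*$ under a weaker condition. There, $\|p\|_{L^2}$ in \eqref{infsup} is replaced by the norm of $(p,0,0)$ in $X/H$, where $H=\{\sigma\in X\ |\ a(\sigma,\cdot)=0\}$. For $d=3$ this condition always holds. Indeed, $a(\sigma,v)=(\sigma,\mathcal Dv)_X$ with $\mathcal Dv=(\dv v,\eps^D(v),\nabla\eps^D(v))$. Apply Korn's inequality to $v$, and apply the trace-free Korn inequality
$$\|w\|_{H^1}\le C\big(\|\eps^D(w)\|_{L^2}+\|w\|_{L^2}\big),$$
valid on bounded Lipschitz domains in $\R^3$ \cite{Da}, to $w=\partial_iv$. This gives $\|\mathcal Dv\|_X\ge c\|v\|_{H^2}$. Hence $\mathcal DY=H^\perp$ and $\sup_{v\neq0}a(\sigma,v)/\|v\|_{H^2}\ge c\|\sigma\|_{X/H}$ for every $\sigma\in X$.

The other hypotheses of that theorem hold too, since $X$ and $Y$ are Hilbert spaces and $P$ is the orthogonal sum of a bounded closed convex set and a closed subspace. So Theorem \ref{thm_3d} is a counterexample to \cite[Theorem 4.1]{S}. The proof given there takes $P/H$ to be closed, which need not be true. The main criterion, \cite[Theorem 2.3]{S}, is not affected.

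\subsection{Preliminaries}

\begin{lemma}\label{lem_static}
(i) If $v_k\in Y$, $\dv v_k\rightharpoonup0$ weakly in $L^2(\Omega)$ and $\liminf L(v_k)\ge l>0$, then $l\lambda^*\le\limsup\J(v_k)$.

(ii) If $\lambda^*<+\infty$, there are $v_k\in Y$ with $L(v_k)=1$ and $\J(v_k)+k\|\dv v_k\|_{L^2}\le\lambda^*+1/k$.
\end{lemma}

\begin{proof}
If $\sigma\in P$ and $a(\sigma,\cdot)=\lambda L$, then $\lambda L(v_k)\le\J(v_k)+\int_\Omega p\dv v_k\,dx$. This gives (i). The set $P_k=\{\sigma\in P\ |\ \|p\|_{L^2}\le k\}$ is convex and weakly compact. By the minimax theorem \cite[Proposition VI.2.3 and Remark VI.2.3]{ET},
$$\lambda^*\ge\sup_{\sigma\in P_k}\inf_{L(v)=1}a(\sigma,v)=\inf_{L(v)=1}\{\J(v)+k\|\dv v\|_{L^2}\},$$
which gives (ii).
\end{proof}

Korn's inequality in $L^{d/(d-1)}$, the Sobolev embedding and the identity
\begin{equation}
\partial_j\partial_kv_i=\partial_j\eps_{ik}(v)+\partial_k\eps_{ij}(v)-\partial_i\eps_{jk}(v)
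\label{second}
\end{equation}
show that every divergence-free $v\in H^2$ on a bounded Lipschitz domain satisfies
\begin{equation}
\|v-R\|_{W^{2,1}}\le C\J(v)\quad\text{for some rigid velocity }R.
\label{korn}
\end{equation}
If $v=0$ on $\Gamma_0$, we may take $R=0$, with $C$ then depending on $\Gamma_0$.

Throughout, $\chi\in C_c^\infty(-\frac34,\frac34)$ is a fixed even function, equal to $1$ on $[-\frac12,\frac12]$ and nonincreasing on $[0,\infty)$. Both examples use the conformal field $i\log z$. In polar coordinates $(r,\theta)$ of the half-plane $\R^2_+=\{y_2>0\}$, it is
\begin{equation}
\Lambda(y):=(-\theta,\log r),\qquad\text{with}\quad \eps(\Lambda)=\frac{y_2}{r^2}\,I,\qquad \Big|\nabla\frac{y_2}{r^2}\Big|=\frac1{r^2}.
\label{conformal}
\end{equation}

\section{The proof of Theorem \ref{thm_3d}}
\label{sec_3d}

The saddle contains the $x_1$-axis. Inextensibility of the strip transmits the condition $v(0)=0$ to its short side, so the body effectively hangs on a segment of length $2h$. We compare the cost of detaching this segment with and without incompressibility. Constants depend only on $\Omega$, $\gamma$ and $\ell$, unless a subscript shows otherwise.

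\subsection{The lower bound of $\zeta^*$}

\begin{lemma}\label{lem_slice}
Let $D$ be a half-disc of radius one in a plane of $\R^3$, with centre $x^0$, polar coordinates $(r,\theta)\in(0,1)\times(0,\pi)$ and polar frame $e_r,e_\theta$. Put $n=e_r|_{\theta=\pi/2}$. Suppose that $u\in H^2(D;\R^3)$ and $E\in H^1(D;\R^{3\times3}_{sym})$ satisfy $\tr E=0$ and $e_r\cdot Ee_r=e_r\cdot\partial_ru$. Then
$$m_1|u(x^0)\cdot n|\le\int_D|\nabla E|+C\int_D(|u|+|E|).$$
\end{lemma}

\begin{proof}
Define the following functions of $\theta$:
$$\mu=\sqrt6+3\sin\theta,\qquad T=\sin\theta\,(e_r\otimes e_\theta+e_\theta\otimes e_r),\qquad S=\mu\,e_r\otimes e_r+T'.$$
Since $T'=\cos\theta\,(e_r\otimes e_\theta+e_\theta\otimes e_r)+2\sin\theta\,(e_\theta\otimes e_\theta-e_r\otimes e_r)$, the three-dimensional deviator of $S$ satisfies
\begin{equation}
|S^D|^2+|T|^2=\tfrac23(\mu-3\sin\theta)^2+2+2\sin^2\theta\le8.
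\label{certificate}
\end{equation}
Write $\chi=\chi(r)$. As $T(0)=T(\pi)=0$, integration by parts in $\theta$ and in $r$ gives
$$\int_0^\pi\!\!\int_0^1\Big[T:\frac1r\partial_\theta(\chi E)-S:\partial_r(\chi E)\Big]r\,dr\,d\theta=\int_0^\pi\!\!\int_0^1\mu\chi\,e_r\cdot Ee_r\,dr\,d\theta .$$
This identity holds for all smooth $E$. It extends to $H^1(D)\subset L^4(D)$ because $1/r\in L^{4/3}(D)$.

Since $\tr E=0$, we may replace $S$ by $S^D$. By \eqref{certificate}, the modulus of the left side is at most $\sqrt8\int_D|\nabla(\chi E)|$. The right side equals
$$-u(x^0)\cdot\int_0^\pi\mu e_r\,d\theta-\int_0^\pi\!\!\int_0^1\mu\chi'\,u\cdot e_r\,dr\,d\theta .$$
Finally, $\int_0^\pi\mu e_r\,d\theta=(2\sqrt6+3\pi/2)\,n=\sqrt8\,m_1n$, and $\chi'=0$ for $r<\frac12$.
\end{proof}

Let $v\in Y$ be divergence-free. By \eqref{korn}, $v=u+R$ with $R$ rigid and $\|u\|_{W^{2,1}}\le C\J(v)$. Fields in $H^2(\Omega)$ are continuous on $\overline\Omega$, and $0\in\overline{\Gamma_0}$. Hence $R(0)=-u(0)$. The centroid lies on the $x_3$-axis, so
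\begin{equation}
L(v)=|\Omega|R_3(0)+\int_\Omega u_3\,dx\le|\Omega|\,|u_3(0)|+C\J(v).
\label{load}
\end{equation}

For $w\in C_c^\infty(\R^3)$, the integral of $|w|$ over a plane is at most $\|\nabla w\|_{L^1}$, and that over a line is at most $\|\nabla^2w\|_{L^1}$. By extension and approximation,
\begin{equation}
\int_I|u|+\int_D(|u|+|\nabla u|)\le C\J(v)
\label{traces}
\end{equation}
for every segment $I\subset\overline\Omega$ and every planar set $D\subset\Omega$.

Next we use the micro-hard condition. Put $g(x_1,x_2)=u(x_1,x_2,x_1x_2)$, $t_1=(1,0,x_2)$, $t_2=(0,1,x_1)$ and $q_i=g\cdot t_i$. On $(-h,h)\times(0,1)$, the relations $t_i\cdot\eps(u)t_j=0$ read
$$\partial_1q_1=0,\qquad\partial_2q_2=0,\qquad\partial_1q_2+\partial_2q_1=2g_3 .$$
They imply $\partial_1\partial_2g_3=0$ in the sense of distributions. By continuity,
$$g_3(s,0)-g_3(0,0)=g_3(s,t)-g_3(0,t),\qquad|s|\le h,\quad0\le t\le1.$$
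The curves $t\mapsto(s,t,st)$ are straight. Integrating in $t$ and using \eqref{traces}, we obtain
\begin{equation}
|u_3(s,0,0)-u_3(0)|\le C\J(v),\qquad|s|\le h.
\label{segment}
\end{equation}

In the plane $x_1=s$, the body contains a unit half-disc $D_s$ with centre $(s,0,0)$ and axis $n_s=(0,-s,1)/\sqrt{1+s^2}$. For almost every $s$, Lemma \ref{lem_slice} applies on $D_s$ to $u$ and $E=\eps(v)$. Since $|n_s-e_3|\le|s|$, estimates \eqref{traces} and \eqref{segment} give
$$m_1|u_3(0)|\le\int_{D_s}|\nabla\eps(v)|+m_1h|u(s,0,0)|+C\J(v).$$
Integration over $|s|<h$ and another use of \eqref{traces} yield
$$2hm_1|u_3(0)|\le\Big(\frac1{\gamma\ell}+Ch\Big)\J(v).$$
With \eqref{load}, this shows that $1/\zeta^*\le|\Omega|/(2\gamma\ell hm_1)+C$, which proves the lower bound.

\subsection{The upper bound of $\lambda^*$}

In the cube we use the coordinates $x_1$ and $y=(x_2,\,x_3-x_1x_2)$. They preserve volume and turn the body into $\{y_2>0\}$. Now $(r,\theta)$ denote the polar coordinates of $y$, so that $\theta=0$ on $\Gamma_H$ and $\theta=\pi$ on $\Gamma_0$.

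\medskip\noindent\emph{Step 1: detaching the disc.}
The rigid velocity $R=(x_2,-x_1,1)$ equals $\curl\psi$ for $\psi=(-x_2-x_1x_3,\,0,\,x_2^2/2)$. Set
$$\eta:=\chi\Big(\frac{x_1^2+r^2}{4\rho r}\Big)\chi(\pi-\theta),\qquad v^0:=\curl((1-\eta)\psi)=(1-\eta)R-\nabla\eta\times\psi .$$
Extended by zero, $\eta$ is smooth on $\overline\Omega\setminus\{0\}$. It vanishes near $\Gamma_H$. It equals one near $\Gamma_0$, because $x_1^2+r^2<2\rho r$ there. Its support lies in $\mathcal T=\{y_2\geq0,\ x_1^2+r^2\le3\rho r\}$. On $\mathcal T$ we have $r\le3\rho$ and $x_1^2\le3\rho r$, and therefore
\begin{equation}
|\psi|\le Cr,\qquad|\nabla^j\eta|\le Cr^{-j}\quad(j\le3),\qquad\int_{\mathcal T}\frac{dx}{r^2}\le\pi\int_0^{3\rho}2\sqrt{3\rho r}\,\frac{dr}r=12\pi\rho .
\label{horn}
\end{equation}
It follows that $v^0\in W^{2,1}\cap H^1$ and
\begin{equation}
\dv v^0=0,\qquad\J(v^0)\le C\rho,\qquad L(v^0)\ge|\Omega|-C\rho^3 .
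\label{v0}
\end{equation}
This field is discontinuous at the origin, so it does not belong to $Y$.

\medskip\noindent\emph{Step 2: a layer along the segment.}
Fix $N\ge3$. Put $b(t)=\chi(\max\{t,0\}^{1/N})$ and $\tilde b(t)=-\int_t^\infty b$. Then $b$ is smooth, $b=1$ for $t\le2^{-N}$, and $b=0$ for $t\ge(3/4)^N$, where $(3/4)^N<\frac12$. On the closed half-plane define
$$U(y):=\big(-\theta\,r\,b'(r),\ b(r)\big),\qquad W(y):=\chi(r)\big(2\tilde b(y_1)-y_1b(y_1)\big).$$
Both are smooth and supported in $\{r<1\}$.

With $g(t)=\chi(e^{t/N})$ evaluated at $t=\log r$, we have $U=(-\theta g',g)$. Hence
$$|\nabla^2U-g'\,\nabla^2\Lambda|\le C(|g''|+|g'''|)\,r^{-2}.$$
Here $\int|g'|\,dt=1$ and $\int(|g''|+|g'''|)\,dt\le C/N$. Regard $\hat U=(0,U_1,U_2)$ as a three-dimensional field of the Cartesian variables $(x_1,y_1,y_2)$. The deviator of $\operatorname{diag}(0,1,1)$ has norm $\sqrt{2/3}$, so \eqref{conformal} gives
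\begin{equation}
\int_{\R^2_+}|\nabla\eps^D(\hat U)|\,dy\le m_0+C/N.
\label{profile}
\end{equation}

Choose a smooth $\xi\colon\R\to[0,1]$ that equals $1$ for $|x_1|\le h+h^2$ and $0$ for $|x_1|\ge h+2h^2$. For small $\delta>0$ let
$$z^\delta:=\xi(x_1)\Big(\delta W(y/\delta),\ \ U_1(y/\delta)-x_1U_2(y/\delta),\ \ U_2(y/\delta)\Big).$$
Near the origin, $z^\delta$ equals the rigid velocity $R^\delta:=R+2\delta\tilde b(0)e_1$.

We claim that $\eps(z^\delta)=0$ on $\Gamma_H$. For any smooth function $\phi(x_2)$, direct differentiation shows that
$$K:=\big(2\phi-x_2\phi',\ \ -y_2\phi''-x_1\phi',\ \ \phi'\big)\quad\text{satisfies}\quad\eps(K)=-y_2\phi'''\,e_2\otimes e_2 .$$
Thus $\eps(K)$ vanishes on the saddle. For $y_1>0$ we have $U(y)=(-y_2b'(y_1),b(y_1))+O(y_2^2)$ as $y_2\to0$, and $W=2\tilde b-y_1b$ near the positive $y_1$-axis. With $\phi(t)=\delta\tilde b(t/\delta)$, this gives $z^\delta-K=O(y_2^2)$ near each point of $\Gamma_H$. The claim follows.

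The support of $z^\delta$ lies in $\{r\le\delta,\ |x_1|\le h+2h^2\}$. The derivatives with respect to $x_1,x_2,x_3$ are $\partial_{x_1}-y_1\partial_{y_2}$, $\partial_{y_1}-x_1\partial_{y_2}$ and $\partial_{y_2}$ in the new coordinates. On the support we therefore have $|\nabla^jz^\delta|\le C_{N,h}\delta^{-j}$ for $j\le2$, and
$$|\nabla\eps^D(z^\delta)|\le\delta^{-2}\big(|\nabla\eps^D(\hat U)|(y/\delta)+C_Nh\big)+C_{N,h}\delta^{-1}.$$
Consequently $z^\delta\rightharpoonup0$ weakly in $H^1$ and $z^\delta\to0$ in $W^{1,1}$ as $\delta\to0$. By \eqref{profile},
\begin{equation}
\limsup_{\delta\to0}\J(z^\delta)\le2\gamma\ell(h+2h^2)(m_0+C/N+C_Nh).
\label{layer}
\end{equation}

\medskip\noindent\emph{Step 3: admissible velocities.}
Define
$$v^\delta:=(1-\eta)(R^\delta-z^\delta)-(1-\chi(r/\delta))\,\nabla\eta\times\psi .$$
This field vanishes near the origin, so it is smooth on $\overline\Omega$. It vanishes near $\Gamma_0$ and equals $R^\delta-z^\delta$ near $\Gamma_H$. Hence $v^\delta\in Y$. Moreover,
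$$v^\delta-(v^0-z^\delta)=(1-\eta)(R^\delta-R)+\eta z^\delta+\chi(r/\delta)\,\nabla\eta\times\psi .$$
The last two terms are supported in $\mathcal T\cap\{r\le\delta\}$, and their derivatives of order $j\le2$ are bounded by $C_{N,h}r^{-j}$. By \eqref{horn}, all three terms tend to zero in $W^{2,1}\cap H^1$.

Thus $\dv v^\delta\rightharpoonup0$ in $L^2$ and $L(v^\delta)\to L(v^0)$. Lemma \ref{lem_static}(i), \eqref{v0} and \eqref{layer} give
$$(|\Omega|-C\rho^3)\,\lambda^*\le C\rho+2\gamma\ell(h+2h^2)(m_0+C/N+C_Nh).$$
Recall that $\rho=h^2$. Divide by $h$, let $h\to0$, and then let $N\to\infty$. This completes the proof of Theorem \ref{thm_3d}.\qed

\section{The proof of Theorem \ref{thm_2d}}
\label{sec_2d}

We add sparse bumps to one side of a rectangle, so that this side can stretch only at the bumps. The conformal field \eqref{conformal} gathers the stretch into a bump at a cost that does not depend on how small the bump is. An incompressible field pays a logarithmic factor.

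Fix a nonzero $\beta\in C_c^\infty(-\frac12,\frac12)$ with $0\le\beta\le\frac12$. Let $\Sigma_\alpha$ be the curve $x_2=-\alpha\beta(x_1/\alpha)$, and let $\Sigma_\alpha^+$ be the region above it. The \emph{axis} is the line $x_2=0$, and $B_r(c)$ is an open disc, with $B_r=B_r(0)$.

\subsection{Correctors}

\begin{lemma}\label{lem_corr}
(i) Let $E$ be a smooth symmetric tensor field on $\Sigma_1$ that vanishes for $|x_1|\ge1$. There is $w\in C_c^\infty(B_2;\R^2)$ with $\eps(w)=E$ on $\Sigma_1$ and $\|w\|_{C^2}\le C\|E\|_{C^2}$.

(ii) Let $0<\alpha\le1/20$, and let $E$ be a smooth symmetric tensor field on $\R^2$ that vanishes for $|x_1|\ge\frac34$. Write $\|E\|$ for its norm in $C^3([-1,1]^2)$. There is a smooth $w$, supported in $[-\frac34,\frac34]^2$, such that
$$\eps(w)=E\ \text{ on }\Sigma_\alpha,\qquad\|\eps^D(w)\|_{W^{1,1}(\Sigma_\alpha^+)}\le C\|E\|,\qquad\|w\|_{H^1(\R^2)}\le C_\alpha\|E\|,$$
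where $C$ does not depend on $\alpha$.
\end{lemma}

\begin{proof}
Put $t=(1,-\beta')$ and $y=x_2+\beta(x_1)$. Suppose that $G(x_1)$ is a smooth compactly supported matrix function with $\int Gt\,dx_1=0$. Then
\begin{equation}
w:=\chi(y)\Big(\int_{-\infty}^{x_1}Gt+y\,Ge_2\Big)
\label{lift}
\end{equation}
has compact support, and $\nabla w=G$ on $\Sigma_1$.

For (i), take $G=E+\omega J$, where $J$ is the rotation by $\pi/2$. Since $\beta'$ is not constant, the map $\omega\mapsto\int\omega Jt\,dx_1$ takes $C_c^\infty(-1,1)$ onto $\R^2$. We can therefore achieve $\int Gt\,dx_1=0$ with $\omega$ in a fixed two-dimensional space.

For (ii), extend the angle $\theta$ from the upper half of the unit circle to a smooth function on the whole circle. This extends $\Lambda$ to $\R^2\setminus\{0\}$. The field
$$Z(x):=\chi(|x|)\Big[\big(1-\chi(|x|/\alpha)\big)\Lambda(x/\alpha)+e_2\log\alpha\Big]$$
is smooth and equals $\chi(|x|)\Lambda(x)$ for $|x|\ge\alpha$. In $B_{2\alpha}$ we have $|\nabla^jZ|\le C\alpha^{-j}$ for $1\le j\le3$. By \eqref{conformal}, $\eps^D(Z)=0$ in the upper half of the annulus $\alpha<|x|<\frac12$. Hence $\|\eps^D(Z)\|_{W^{1,1}(\Sigma_\alpha^+)}\le C$.

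On the part $|x_1|\ge\alpha$ of the axis, $\eps(Z)$ equals $E^0:=\sym(\Lambda\otimes\nabla\chi(|x|))$. This tensor is smooth and independent of $\alpha$, and $\int E^0_{11}\,dx_1=-\pi$. Choose $s\in\R$ so that $\tilde E:=E(\cdot,0)-sE^0$ satisfies $\int\tilde E_{11}\,dx_1=0$. Apply \eqref{lift} with $\beta$ replaced by zero and
$$G=\begin{pmatrix}\tilde E_{11}&2\tilde E_{12}\\0&\tilde E_{22}\end{pmatrix},$$
and add $sZ$. The resulting field $w^1$ obeys both estimates in (ii), and $\eps(w^1)=E$ on $\Sigma_\alpha\cap\{|x_1|\ge\alpha\}$.

The residual $(E-\eps(w^1))(\alpha x)$ has $C^2$ norm at most $C\|E\|/\alpha$ on $\Sigma_1$. Let $w^2$ be its corrector from (i), and put $w=w^1+\alpha w^2(x/\alpha)$. The added term has $W^{2,1}$ norm at most $C\|E\|$.
\end{proof}

\subsection{The domain and the upper bound of $\lambda^*$}

Let $Q=(-3,3)\times(0,3)$ and $\Gamma_0=(-3,3)\times\{3\}$. Fix $\varphi,\psi_1\in C_c^\infty(B_1)$ such that $V_1=\nabla^\perp\psi_1$ satisfies $\int\partial_1\varphi\,(V_1\cdot e_1)\,dx_1=2$ on the axis. Let $\delta\le1/10$ and $r_0=1$. Below, $C$ is independent of $k$ and $\delta$.

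At step $k\geq1$ we are given $V_k=\nabla^\perp\psi_k$ with $\psi_k\in C_c^\infty(\R^2)$. Let $K_k$ be the intersection of the axis with the support of $\eps(V_k)$. We choose first $\alpha_k\le\delta2^{-k}$ and then $h_k\le r_{k-1}/10$, subject to the smallness conditions stated below. Set
$$r_k:=\alpha_kh_k,\qquad\mathcal C_k:=\{c\in h_k\mathbb Z\times\{0\}\ |\ \operatorname{dist}(c,K_k)\le h_k\}.$$
At each $c\in\mathcal C_k$ we attach the bump $x_2=-r_k\beta((x_1-c_1)/r_k)$, and call it a bump of generation $k$. With $q_c$ the affine Taylor polynomial of $\psi_k$ at $c$, we put
$$\psi_{k+1}:=\psi_k+\sum_{c\in\mathcal C_k}\chi\Big(\frac{|x-c|}{10r_k}\Big)(q_c-\psi_k).$$

The summands have disjoint supports. So $V_{k+1}$ is constant on each $B_{5r_k}(c)$, and $K_{k+1}$ lies within distance $2h_k$ of $K_k$. For $i>k$, the discs $B_{2h_i}(c')$, $c'\in\mathcal C_i$, therefore lie within distance $3\sum_{j>k}h_j\le r_k$ of $K_{k+1}$. It follows that
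\begin{equation}
B_{2h_i}(c')\cap B_{4r_k}(c)=\emptyset\qquad\text{for }i>k,\ c'\in\mathcal C_i,\ c\in\mathcal C_k .
\label{separation}
\end{equation}
The same estimate with $k=0$ shows that all these discs lie in $B_2$. In particular, $\#\mathcal C_k\le5/h_k$.

Each summand above has $W^{3,1}$ norm at most $Cr_k\|\psi_k\|_{C^3}$. Thus $\|V_{k+1}-V_k\|_{W^{2,1}}\le C\alpha_k\|\psi_k\|_{C^3}$, whatever $h_k$ is. We take $\alpha_k$ so small that
\begin{equation}
\|V_{k+1}-V_k\|_{W^{2,1}(\R^2)}\le\delta2^{-k},\qquad\alpha_k\|u_j\|_{C^3(\R^2)}\le2^{-k}\quad\text{for }j<k,
\label{alpha}
\end{equation}
where the smooth fields $u_j$ are defined as follows.

Let $\chi_0=\chi/\sum_{j\in\mathbb Z}\chi(\cdot-j)$. For $c\in\mathcal C_k$, let $w_c$ be given by Lemma \ref{lem_corr}(ii) for $\alpha_k$ and $E_c(x)=\chi_0(x_1)\,\eps(V_k)(c+h_kx)$. Put
$$u_k:=V_k-\sum_{c\in\mathcal C_k}h_k\,w_c\Big(\frac{x-c}{h_k}\Big).$$
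Let $\Omega_k$ be $Q$ with the bumps of generations at most $k$ attached. Then $\eps(u_k)=0$ on $\partial\Omega_k$. Indeed, the translates of $\chi_0$ used here sum to one on $K_k$, no corrector reaches a neighbouring bump, and $u_k$ is constant near the older bumps by \eqref{separation}.

We have $\|E_c\|\le C|\eps(V_k)(c)|+Ch_k\|V_k\|_{C^4}$. Riemann sums, the trace inequality and \eqref{alpha} give
$$\limsup_{h_k\to0}\sum_{c\in\mathcal C_k}h_k\|E_c\|\le C\int_\R|\eps(V_k)(x_1,0)|\,dx_1\le C\|V_k\|_{W^{2,1}}\le C.$$
Also $\|u_k-V_k\|_{H^1}^2=O(h_k)$ for fixed $V_k$ and $\alpha_k$. We can therefore choose $h_k$ so that
\begin{equation}
\|\eps^D(u_k)\|_{W^{1,1}(\Omega_k)}\le C,\qquad\|u_k-V_k\|_{H^1(\R^2)}\le1/k .
\label{uk}
\end{equation}
This completes step $k$.

Let $\Omega$ be $Q$ with all bumps attached. Their bases $(c_1-r_k/2,c_1+r_k/2)$ are disjoint, so the lower side of $\Omega$ is a graph with Lipschitz constant at most $\max|\beta'|$. The union $\mathcal U$ of the bases has length at most $5\delta$. Let $f=\partial_1\varphi\,e_1$ on $((-3,3)\setminus\mathcal U)\times\{0\}$, and $f=0$ elsewhere.

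It remains to correct $u_k$ on the later bumps. Let $i>k$ and $c\in\mathcal C_i$. By \eqref{separation}, $\eps(u_k)$ vanishes on the axis inside $B_{2r_i}(c)$. So $E(x)=\eps(u_k)(c+r_ix)$, restricted to $\Sigma_1\cap B_2$ and extended by zero, has $C^2$ norm at most $Cr_i\|u_k\|_{C^3}$. Take $w$ from Lemma \ref{lem_corr}(i) and subtract $r_iw((x-c)/r_i)$ from $u_k$.

These corrections have $C^2$ norms at most $C\|u_k\|_{C^3}$ and are supported in the pairwise disjoint discs $B_{2r_i}(c)$. The discs of generation $i$ have total area at most $C\alpha_i^2$. By \eqref{alpha}, both $u_k$ and the corrections have $H^2$ norm at most $C2^{-i}$ on their union.

Subtracting all the corrections thus gives a series that converges in $H^2(\R^2)$. Denote its sum by $v_k$. The partial sum up to generation $i$ has zero strain on $\partial\Omega$, except on the bumps of later generations, whose total length tends to zero. Hence $v_k\in Y$. By \eqref{uk}, $\J(v_k)\le C$ and $v_k-V_k\to0$ in $H^1$. In particular, $\dv v_k\to0$ in $L^2$.

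Finally, $|L(V_k)-2|\le C\delta$ by \eqref{alpha} and the bound on $|\mathcal U|$. For small $\delta$, Lemma \ref{lem_static}(i) gives $\lambda^*\le C_0$.

\subsection{The lower bound of $\zeta^*$}

Let $v\in Y$ be divergence-free with $\J(v)\le1$, and put $u=v\cdot e_1$. Apply \eqref{korn} on the fixed rectangle $Q$. It bounds $\|\nabla^2u\|_{L^1(Q)}$, $\|\nabla u\|_{L^2(Q)}$ and $\sup|u(\cdot,0)|$ by $C$. Hence, with integrals along the axis,
$$L(v)=-\int\varphi\,\partial_1u\,dx_1-\int_{\mathcal U}\partial_1\varphi\,u\,dx_1\le\Big|\int\varphi\,\partial_1u\,dx_1\Big|+C\delta .$$

Set $M=\delta^{-1/4}$ and
$$\Theta:=\min\Big\{1,\ \max\Big\{0,\ \frac{\log|\nabla u|}{\log M}-1\Big\}\Big\}\in H^1(Q).$$
On the axis, $\partial_1u=0$ almost everywhere outside $\mathcal U$, and $|\nabla u|\le M^2$ wherever $\Theta<1$. Therefore $|\int\varphi(1-\Theta)\partial_1u\,dx_1|\le CM^2\delta$.

In $Q$ we have $|\nabla\Theta|\,|\nabla u|\le|\nabla^2u|/\log M$ and $\Theta|\nabla u|\le|\nabla u|^2/M$. By Green's formula,
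$$\Big|\int\varphi\Theta\,\partial_1u\,dx_1\Big|=\Big|\int_Q\big[\partial_1(\varphi\Theta)\,\partial_2u-\partial_2(\varphi\Theta)\,\partial_1u\big]dx\Big|\le\frac C{\log M}+\frac CM .$$
Altogether $L(v)\le C/\log(1/\delta)$. This proves Theorem \ref{thm_2d}.\qed

\section{The proof of Theorem \ref{thm_nogap}}
\label{sec_nogap}

We may assume that $\lambda^*<+\infty$. Let $\Gamma$ be the relative interior of $\overline{\Gamma_0\cup\Gamma_H}$. It is regular, and $\Gamma=\Gamma_0$ if $d=3$. For $d=2$, let $s$ be the arc length, $\tau$ the unit tangent, and $\kappa$ the curvature, with $\partial_s\nu=\kappa\tau$. The stretch rate of a boundary field $g$ is
$$e(g):=\tau\cdot\partial_sg=\partial_sg_\tau+\kappa g_\nu .$$

Let $BH(\Omega)$ consist of the fields $v\in W^{1,1}$ with $\nabla v\in BV$. The trace of such a field lies in $W^{1,1}(\partial\Omega)$, and its tangential derivatives are given by the trace of $\nabla v$; see \cite{De}. Denote by $\mathcal V$ the set of divergence-free $v\in BH(\Omega)$ with $v=0$ on $\Gamma_0$ and, if $d=2$, with $e(v)=0$ on $\Gamma$. Define
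$$\overline{\mathcal J}(v):=\gamma\,\big|(\eps(v)\,dx,\ \ell D\eps(v))\big|(\Omega)+\gamma\ell\int_{\Gamma_H}|\eps(v)|\,ds .$$
If $\eps(v)$ is extended by zero, this is $\gamma$ times the total variation of $(\eps(v)\,dx,\ell D\eps(v))$ on the open set $\R^d\setminus(\partial\Omega\setminus\Gamma_H)$.

We need an extension of boundary data. For a smooth field $g$ on $\partial\Omega$, let $G(g)$ be the unique matrix field such that
$$\tr G=0,\qquad G\tau=\partial_\tau g,\qquad\tau\cdot(\sym G)\nu=0\quad\text{for all tangent vectors }\tau.$$

\begin{lemma}\label{lem_ext}
Let $1<q<\infty$. Let $g$ and $b$ be smooth fields on $\partial\Omega$ with $\int_{\partial\Omega}g\cdot\nu\,ds=0$ and $b\cdot\nu=0$. There is a divergence-free $w\in W^{2,q}(\Omega)$ with $w=g$ and $\nabla w=G(g)+b\otimes\nu$ on $\partial\Omega$. If $b=0$, then $\|w\|_{W^{2,q}}\le C\|g\|_{W^{2-1/q,q}(\partial\Omega)}$.
\end{lemma}

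\begin{proof}
The inverse trace theorem gives a field $w^0$ with these boundary values and this bound. Its divergence lies in $W^{1,q}_0(\Omega)$ and has mean zero. On such functions, the divergence has a bounded right inverse with values in $W^{2,q}_0$ (Bogovskii's theorem, \cite[Section III.3]{Ga}). Subtract the image of $\dv w^0$ from $w^0$.
\end{proof}

\noindent\emph{Step 1: a relaxed velocity.}
Take $v_k$ from Lemma \ref{lem_static}(ii), and let $q=d/(d-1)$. The deviators $\eps^D(v_k)$ are bounded in $W^{1,1}\subset L^q$, and $\dv v_k\to0$ in $L^2$. By Korn's inequality, a subsequence converges weakly in $W^{1,q}$ to a divergence-free field $v$.

The space $W^{1,q}$ embeds in $L^2(\Omega)$ and has traces in $L^2(\partial\Omega)$, so $L(v)=1$. The conditions $v_k=0$ on $\Gamma_0$ and, for $d=2$, $e(v_k)=0$ on $\Gamma$ pass to the limit in the sense of distributions. The zero extensions of $\eps^D(v_k)$ have no jump on $\Gamma_H$. Lower semicontinuity of the total variation and \eqref{second} therefore give
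\begin{equation}
v\in\mathcal V,\qquad L(v)=1,\qquad\overline{\mathcal J}(v)\le\lambda^* .
\label{relaxed}
\end{equation}

\medskip\noindent\emph{Step 2: smoothing the trace.}
The Piola transform $\Phi^*v=(\det\nabla\Phi)(\nabla\Phi)^{-1}v\circ\Phi$ preserves zero divergence. Let $\Phi$ range over smooth diffeomorphisms of $\overline\Omega$ that tend to the identity in $C^3$. Then $\Phi^*v\to v$ in $W^{1,q}$, and by the product rule $\eps(\Phi^*v)-\eps(v)\circ\Phi\to0$ in the $BV$ norm. Hence $\overline{\mathcal J}(\Phi^*v)\to\overline{\mathcal J}(v)$.

Choose smooth vector fields $X_0,\dots,X_n$ tangent to $\partial\Omega$ as follows. The field $X_0$ points strictly into $\Gamma_0$ on its relative boundary, and strictly into $\Gamma$ on its relative boundary. These requirements are compatible because $\Gamma_0\subset\Gamma$. The fields $X_1,\dots,X_n$ span every tangent space of $\partial\Omega$.

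Let $\Phi_{t,z}$ be the time-one flow of $\sum_{i\geq1} z_iX_i$, followed by the time-$t$ flow of $X_0$. For $t>0$ and $|z|$ small depending on $t$, it maps $\overline{\Gamma_0}$ into $\Gamma_0$ and $\overline\Gamma$ into $\Gamma$. Take a smooth probability density $\varrho_t$ supported on such $z$, with $|z|\le t$, and set
$$v^t:=\int\varrho_t(z)\,\Phi_{t,z}^*v\,dz .$$
This field is divergence-free and vanishes on $\Gamma_0$. As $t\to0$, we have $L(v^t)\to1$ and, by convexity, $\limsup\overline{\mathcal J}(v^t)\le\overline{\mathcal J}(v)$.

For $x\in\partial\Omega$, the map $z\mapsto\Phi_{t,z}(x)$ is a submersion into $\partial\Omega$ near $z=0$. The averaging therefore acts on traces as an integral operator with a smooth kernel, and $v^t|_{\partial\Omega}$ is smooth. If $d=3$, then $v^t\in\mathcal V$.

\medskip\noindent\emph{Step 3: restoring inextensibility for $d=2$.}
In normal coordinates near $\partial\Omega$, take each $X_i$ to be a function of $s$ times $\partial_s$. Then $\Phi=\Phi_{t,z}$ acts by $s\mapsto\phi(s)$ and preserves the distance to the boundary. On $\partial\Omega$ we have $(\Phi^*v)_\tau=v_\tau\circ\phi$ and $(\Phi^*v)_\nu=\phi'\,v_\nu\circ\phi$, so
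$$e(\Phi^*v)=\phi'\,e(v)\circ\phi+\phi'\,(\kappa-\kappa\circ\phi)\,v_\nu\circ\phi .$$
The first term vanishes on $\Gamma$. Hence $e(v^t)\to0$ in $W^{1,1}(\Gamma)$.

Let $\mathcal Z$ be the space of smooth boundary fields that vanish on $\Gamma_0$ and have zero total flux. Let $I_1,\dots,I_m$ be the components of $\Gamma\setminus\overline{\Gamma_0}$, and define $\mathcal M\colon\mathcal Z\to\R^m$ by $\mathcal Mg=(\int_{I_j}e(g)\,ds)_j$. The trace of $v^t$ belongs to $\mathcal Z$, and $\mathcal Mv^t\to0$. A fixed linear right inverse on the range of $\mathcal M$ gives $g^t\in\mathcal Z$ with $\mathcal Mg^t=\mathcal Mv^t$ and $g^t\to0$ in $C^2$.

The function $e(v^t-g^t)$ is smooth, vanishes on $\Gamma_0$ and has mean zero on each $I_j$. It therefore has a smooth primitive $\omega^t$ on $\overline\Gamma$ that vanishes on $\Gamma_0$ and tends to zero in $W^{2,1}(\Gamma)$. Extend $\omega^t$ smoothly to $\partial\Omega$, keeping this convergence.

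The field $g^t+\omega^t\tau\in\mathcal Z$ has the same stretch rate as $v^t$ on $\Gamma$. It tends to zero in $W^{2,1}(\partial\Omega)\subset W^{4/3,3/2}(\partial\Omega)$. By Lemma \ref{lem_ext}, it has a divergence-free extension that tends to zero in $W^{2,3/2}(\Omega)$. Subtracting this extension from $v^t$ gives an element of $\mathcal V$.

In both dimensions we conclude from \eqref{relaxed} that, for every $\delta\in(0,1)$, there is $\tilde v\in\mathcal V$ with a smooth trace $g$ such that
$$L(\tilde v)\ge1-\delta,\qquad\overline{\mathcal J}(\tilde v)\le\lambda^*+\delta .$$

\medskip\noindent\emph{Step 4: recovery in $Y$.}
The boundary value of $\nabla\tilde v$ is a trace-free matrix field with tangential part $\partial_\tau g$. It thus equals $G(g)+\tilde b\otimes\nu$ for a tangential field $\tilde b\in L^1(\partial\Omega)$. The definition of $\mathcal V$ implies that $\sym G(g)=0$ on $\Gamma$.

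Choose a smooth tangential field $b$ that vanishes on $\Gamma_H$ and satisfies $\|b-\tilde b\|_{L^1(\partial\Omega\setminus\Gamma_H)}\le\delta$. Lemma \ref{lem_ext} with exponent $2$ gives a divergence-free $w\in Y$. Extend $w$ to a compactly supported field in $H^2(\R^d)$.

Let $u=\tilde v-w$ in $\Omega$ and $u=0$ outside. Since its trace is zero, $u$ is divergence-free and belongs to $BH(\R^d)$. The jump of $\eps(u)$ across $\partial\Omega$ is $\sym((\tilde b-b)\otimes\nu)$, which equals $\eps(\tilde v)$ on $\Gamma_H$. Hence $V=w+u$ satisfies
\begin{equation}
\gamma\,\big|(\eps(V)\,dx,\ \ell D\eps(V))\big|(\overline\Omega)\le\overline{\mathcal J}(\tilde v)+\gamma\ell\delta .
\label{total}
\end{equation}

Let $\Psi_t$ be the flow of a compactly supported smooth field that points strictly outwards on $\partial\Omega$. For small $t>0$, the support of $\Psi_t^*u$ is a compact subset of $\Omega$. Let $S_t$ denote $\Psi_t^*$ followed by a mollification whose radius is at most $t$ and so small that $S_tu\in C_c^\infty(\Omega)$. Then $w+S_tu\in Y$ is divergence-free, and $L(w+S_tu)\to L(\tilde v)$ as $t\to0$.

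Now write $w+S_tu=S_tV+(w-S_tw)$. The second term tends to zero in $H^2$. In $\Omega$, the first term depends only on $V$ in a neighbourhood of $\overline\Omega$ that shrinks to $\overline\Omega$. By the product rule used in Step 2 and Jensen's inequality, $\limsup\J(S_tV)$ is at most the left side of \eqref{total}. Therefore
$$(1-\delta)\,\zeta^*\le\lambda^*+\delta+\gamma\ell\delta .$$
Letting $\delta\to0$ proves Theorem \ref{thm_nogap}.\qed

\section{Conclusion}

With $L^2$ pressures and $H^2$ velocities, duality in strain-gradient limit analysis depends on the geometry of the micro-hard boundary. It holds for smooth planar configurations, and for smooth spatial ones with $\Gamma_H\subset\Gamma_0$. It can fail for smooth spatial data and a constant load, and by an arbitrarily large factor for planar Lipschitz bodies.

The regularized values of \cite[Theorem 5.1]{S} converge to $\lambda^*$, while every kinematic bound computed from a field in $Y$ is at least $\zeta^*$. In our examples, no refinement can bring the two together. We have not determined the largest ratio $\zeta^*/\lambda^*$ for smooth spatial data, nor whether a gap can occur when the boundaries of the two smooth patches are disjoint or cross transversally.

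\begin{thebibliography}{99}

\bibitem{BH} J. Bleyer, G. Hassen, Automated formulation and resolution of limit analysis problems, arXiv:2005.04779.

\bibitem{BDG} D. Breit, L. Diening, F. Gmeineder, On the trace operator for functions of bounded $\mathbb A$-variation, \emph{Anal. PDE} 13 (2020).

\bibitem{Ch} E. Christiansen, Limit analysis in plasticity as a mathematical programming problem, \emph{Calcolo} 17 (1980).

\bibitem{Da} S. Dain, Generalized Korn's inequality and conformal Killing vectors, \emph{Calc. Var. Partial Differential Equations} 25 (2006).

\bibitem{De} F. Demengel, Fonctions \`a hessien born\'e, \emph{Ann. Inst. Fourier} 34 (1984).

\bibitem{ET} I. Ekeland, R. Temam, \emph{Analyse convexe et probl\`emes variationnels}, Dunod, Paris, 1974.

\bibitem{FW} N. A. Fleck, J. R. Willis, A mathematical basis for strain-gradient plasticity theory, Parts I and II, \emph{J. Mech. Phys. Solids} 57 (2009).

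\bibitem{Ga} G. P. Galdi, \emph{An Introduction to the Mathematical Theory of the Navier--Stokes Equations}, 2nd ed., Springer, 2011.

\bibitem{HRS} J. Haslinger, S. Sysala, S. Repin, Inf-sup conditions on convex cones and applications to limit load analysis, \emph{Math. Mech. Solids} 24 (2019), 3331--3353.

\bibitem{LSZ} M. Lucchesi, M. \v Silhav\'y, N. Zani, On the choice of functions spaces in the limit analysis for masonry bodies, \emph{J. Mech. Mater. Struct.} 7 (2012).

\bibitem{Po} C. Polizzotto, Strain gradient plasticity, strengthening effects and plastic limit analysis, \emph{Int. J. Solids Struct.} 47 (2010).

\bibitem{RS} B. D. Reddy, S. Sysala, Bounds on the elastic threshold for problems of dissipative strain-gradient plasticity, arXiv:2004.11463.

\bibitem{dR} G. de Rham, \emph{Differentiable Manifolds}, Springer, 1984.

\bibitem{S} S. Sysala, J. Haslinger, B. D. Reddy, S. Repin, An abstract inf-sup problem inspired by limit analysis in perfect plasticity and related applications, arXiv:2009.03535 (September 2020).

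\bibitem{T} R. Temam, \emph{Mathematical Problems in Plasticity}, Gauthier-Villars, Paris, 1985.

\end{thebibliography}

\end{document}
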